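# The Optimal Abandonment Exponent of Order-Invariant E-Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal commits to a level-$\alpha$ sequential test. An agent who knows the alternative pays for each observation, is rewarded upon rejection, and may quit. We study how fast the probability of quitting can vanish as $\alpha\downarrow0$, with reward proportional to $\log(1/\alpha)$, over all e-processes that ignore the order of the observations. An entropy minimization bounds the exponent for every null at positive, finite divergence from the alternative. For dominated convex nulls and for weakly compact nulls, one e-process, which uses neither the alternative nor the reward, attains this bound at all of its continuity points. In the convex case, an average of two constant bets comes arbitrarily close. For a simple null, under moment conditions, we identify both bets. Near the participation threshold, one bet minimizes the failure probability in this class up to a constant factor, whereas for large rewards no single bet is optimal. For the Gaussian point null, tempering the likelihood ratio is suboptimal at every reward above the threshold. Its exponent grows linearly with the reward, while the optimum grows quadratically.

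## 1 Introduction

Suppose that a regulator will approve a product once a firm has supplied enough evidence against a null hypothesis. The firm knows that the product works, but each observation costs money, and after a run of bad outcomes it may prefer to give up. The regulator must choose a valid test under which this happens rarely.

Anonymous (2026) introduced this design problem and showed that the growth-optimal e-process need not solve it. If the reward is $r>1$ times the expected cost of the growth-optimal test, that test is abandoned with probability $\alpha^{r-1+o(1)}$. Tempering the likelihood ratio raises the exponent in the Gaussian model, and also for composite nulls that satisfy a local stability condition. These results compare members of a one-parameter family, tuned to a known alternative and a known reward. They give no limit on what other tests can achieve.

We find this limit for all e-processes whose value depends on the data collected so far but not on their order. The class contains likelihood ratios, their tempered versions, all constant bets, and all mixtures and minima of these. It is also the only class available to a regulator who can audit the firm's records but cannot verify their order. The restriction matters, because a test that uses the order can make the exponent infinite (Remark 4.7).

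Our main result is that one entropy minimization, $J$ in (1) below, bounds the exponent of every such test. For dominated convex or weakly compact nulls, a single e-process attains $J$ simultaneously for all alternatives at positive, finite divergence and all rewards at which $J$ is continuous. On the exponential scale, the regulator thus needs no knowledge of the firm's alternative, cost, or reward. No stability or moment condition is required.

For dominated convex nulls, duality reduces the design to two bets. A main bet grows under the alternative and keeps the agent sampling. A hedge does not grow under the alternative, but forces rejection on some of the unlucky paths that would lead the agent to quit. For a simple null with suitable moments, the hedge is unnecessary when $r$ is near one, and it changes the order of magnitude of the exponent when $r$ is large.

## 2 Related Work

On the statistical side, growth-optimal e-variables for convex nulls are dual to reverse information projections (Grünwald et al., 2024; Larsson et al., 2025). For exchangeable data they are permutation invariant (de Roos et al., 2025). Ram & Ramdas (2026) use a countable cover to build one e-process that is asymptotically growth optimal against all alternatives to a weakly compact null. We borrow their covering idea, but must also control atypical paths and the agent's response to them. Clerico et al. (2026) optimize a prescribed reward for early rejection, with no decision to quit. Our exponent is an analogue of the fixed-sample exponent of Hoeffding (1965).

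On the economic side, Tetenov (2016) and Bates et al. (2022) design tests for informed agents. Chugg et al. (2026) characterize sequential contracts that deter null agents when the cost is paid up front, and Artola Velasco et al. (2026) study subsidies. McClellan (2022) solves a continuous-time Bayesian problem in which the agent can quit. His optimal threshold falls after bad outcomes, so it depends on the order of the evidence. The model and asymptotic regime used here are those of Anonymous (2026), the closest earlier work.

Two further ingredients have precedents. The negative-moment constraint on our bets is the drawdown constraint of Busseti et al. (2016), and its one-bet form gives the adjustment coefficient in Anonymous (2026). The comparison of an unordered heterogeneous sample with an i.i.d. mixture appears in anonymous detection (Chen & Wang, 2018) and in the study of permutation mixtures (Han & Niles-Weed, 2024). We apply that comparison to the data an agent already holds, pooled with the data it could still afford.

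## 3 Problem Setup

Observations $X_1,X_2,\ldots$ are i.i.d. on a Polish space, and $\mathcal F_n=\sigma(X_1,\ldots,X_n)$. The null is $\mathcal P_0$ and the alternative is $Q$. We write $\nu f=\int f\,d\nu$ and $S_n(f)=\sum_{i\le n}f(X_i)$.

**Definition 3.1.** An e-process is an adapted $[0,\infty]$-valued process $E$ with $E_0=1$ whose expectation at every finite stopping time is at most one under every $P\in\mathcal P_0$. It is *order invariant* if each $E_n$ is a symmetric function of $X_1,\ldots,X_n$. A *bet* is a measurable $b\ge0$ with $Pb\le1$ for all $P\in\mathcal P_0$. It defines the order-invariant e-process $E^b_n=\prod_{i\le n}b(X_i)$.

The principal rejects at $\tau=\inf\{n:E_n\ge1/\alpha\}$. The agent knows $Q$, pays one unit per observation, and receives $\rho$ upon rejection. It chooses a quitting time $\sigma$ to maximize
$$\mathbb E_Q[\rho\mathbf 1_A-T],\qquad A=\{\tau\le\sigma,\ \tau<\infty\},\quad T=\tau\wedge\sigma .$$
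Our results hold for every optimal $\sigma$, so ties may be broken arbitrarily. The failure probability is $q(E)=\mathbb P_Q(A^c)$.

**Remark 3.2.** If the agent may submit its $n$ records in any order, it wins as soon as some ordering passes the test. The effective rejection regions $\mathcal R_n$ are then symmetric. If the level remains $\alpha$, the test is implemented by the order-invariant e-process $E_n=\alpha^{-1}\mathbf 1_{\mathcal R_n}$, $n\ge1$.

For a finite measure $\nu$ of mass $|\nu|$, define
$$D(\nu\|P)=|\nu|\,d_{\rm KL}(\nu/|\nu|\,\|\,P),\qquad K(\nu)=\inf_{P\in\mathcal P_0}D(\nu\|P),$$
with $D(0\|P)=0$. Throughout, we assume $0<\gamma^*:=K(Q)<\infty$. We put $U=\log(1/\alpha)$ and let $\alpha\downarrow0$ with
$$\rho/U\to s,\qquad r:=s\gamma^*>1 .$$
Let $\underline I(E)$ and $\overline I(E)$ be the lower and upper limits of $-U^{-1}\log q(E)$. When they agree, their value is the *exponent* of $E$. The e-process may depend on $\alpha$, but a bet does not.

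The central quantity is
$$J(s)=\inf\bigl\{D(\nu\|Q):\ K(\nu+uQ)\le1\ \text{ for all }u\in[0,s]\bigr\},\tag{1}$$
where $\nu$ ranges over finite measures and $\inf\varnothing=\infty$.

To interpret (1), write $\nu=tF$ with $F$ a distribution. The first $tU$ observations resemble a sample from $F$ with probability about $\alpha^{D(\nu\|Q)}$. The agent is willing to buy about $sU$ more, and expects them to follow $Q$. The constraint says that no affordable continuation makes the pooled sample significant.

The function $J$ is nondecreasing, so it has at most countably many discontinuities. If $\mathcal P_0$ is convex, then $K$ is convex. In that case only the constraints at $u=0$ and $u=s$ matter, and $J$ is convex. It is then continuous except possibly at the endpoint of the interval on which it is finite.

## 4 Optimal Order-Invariant E-Processes

### 4.1 The simple-null case

Let $\mathcal P_0=\{P\}$, where $P$ and $Q$ are mutually absolutely continuous. Put $L=dQ/dP$, and assume $\delta^*:=d_{\rm KL}(P\|Q)<\infty$.

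**Theorem 4.1.** In this setting, $J$ is finite and continuous, and the infimum in (1) is attained at some $\nu=tF$ with $t>0$. Define
$$\theta=\frac t{t+s},\qquad h=\frac{dF}{dP},\qquad b=\theta h+(1-\theta)L .$$
There are $\kappa>0$ and $\kappa'\ge0$ such that
$$L=b^{\kappa}h^{1+\kappa'}\quad\text{a.s.},\qquad J(s)=\kappa\,(s\,Q\log b-1)-\kappa'.\tag{2}$$
The e-process $(E^b+E^h)/2$ has exponent $J(s)$, and every order-invariant e-process has $\overline I\le J(s)$. If $D(\nu\|P)<1$, then $\kappa'=0$ and $E^b$ alone has exponent $J(s)$.

Given the three scalars $\theta,\kappa,\kappa'$, these equations determine both bets as functions of $L$. When $\kappa'=0$, they reduce to
$$L=\frac{b}{1-\theta+\theta b^{-\kappa}}.\tag{3}$$
Thus $b$ increases with $L$ and lies between $1$ and $L$. When $D(\nu\|P)<1$, we can determine the failure probability itself up to a constant factor.

**Theorem 4.2.** In the setting of Theorem 4.1, there is $r_0>1$ such that $D(\nu\|P)<1$ whenever $1<r<r_0$. Suppose that $D(\nu\|P)<1$, that $QL^p<\infty$ for some $p>0$, and that $\rho=sU$. Then there is $C<\infty$ such that, for all sufficiently small $\alpha$,
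$$C^{-1}\alpha^{J(s)}\le\inf_{E\text{ order invariant}}q(E)\le q(E^b)\le C\alpha^{J(s)} .$$

The same bounds hold for every larger null under which $b$ remains a bet, because enlarging the null only removes competitors. Since $b$ increases with $L$, this includes the one-sided Gaussian and Bernoulli nulls.

### 4.2 Beyond the simple null: composite nulls and unknown agents

The upper bound on the exponent needs no structure on the null.

**Theorem 4.3.** For every null with $0<\gamma^*<\infty$ and every $s>1/\gamma^*$, all order-invariant e-processes satisfy $\overline I(E)\le J(s+)$.

To attain the bound, we use the following condition.

**Assumption 4.4.** Either (C) $\mathcal P_0$ is convex and dominated by a $\sigma$-finite measure, or (W) $\mathcal P_0$ is weakly compact.

Condition (C) covers the composite setting of Anonymous (2026), without local stability or an attained projection. Condition (W) allows nonconvex and undominated nulls. Examples are any closed null on a finite alphabet, and the laws on $[0,1]$ with mean at most a given value.

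**Theorem 4.5 (Universal attainment).** Under Assumption 4.4, there is an order-invariant e-process $E^\star$, depending only on $\mathcal P_0$, such that
$$J(s-)\le\underline I(E^\star)\le\overline I(E^\star)\le J(s+)$$
for every $Q$ with $0<K(Q)<\infty$ and every $s>1/K(Q)$. Hence, wherever $J$ is continuous, $J(s)$ is the optimal order-invariant exponent and $E^\star$ attains it.

The process $E^\star$ is a countable mixture. If the null is convex and the agent's parameters are known, two components suffice to approach its exponent.

**Theorem 4.6 (Two bets).** Suppose that (C) holds and that $J$ is continuous at $s$. Then
$$J(s)=\sup\bigl\{\kappa(s\,Q\log b-1)-\kappa':\ Q(b^{-\kappa}h^{-\kappa'})\le1\bigr\},\tag{4}$$
where $\kappa,\kappa'\ge0$ and $b,h$ are bets with bounded logarithms. For every $c<J(s)$, some such pair with $Q\log h\le0$ has $\underline I\bigl((E^b+E^h)/2\bigr)\ge c$.

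**Remark 4.7.** Order invariance cannot be dropped from Theorem 4.3. Under (C), a weighted sum of restarted bets has infinite exponent (Appendix A.7). Restarted statistics with total false-alarm control are familiar in change detection; see Huang & Veeravalli (2024). Such a test can reject on the strength of a recent stretch of data, however unfavorable the earlier data were.

## 5 Comparison with Tempering

### 5.1 Gaussian model

Let $P=N(0,1)$ and $Q=N(\mu,1)$ with $\mu>0$, so that $s=2r/\mu^2$. Anonymous (2026) shows that the tempered bet $L^\lambda/P(L^\lambda)$ has exponent
$$I_r(\lambda)=(2/\lambda-1)\{r(2\lambda-\lambda^2)-1\}$$
when this is positive, and that the maximizer $\lambda_r\in(0,1)$ solves $r\lambda_r^2(2-\lambda_r)=1$. The next result shows that this value is optimal among all time-dependent thresholds on the likelihood ratio, but not among constant bets.

**Proposition 5.1.** Let $r>1$, and let the null be $\{P\}$ or $\operatorname{conv}\{N(\vartheta,1):\vartheta\le0\}$.

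(a) Every level-$\alpha$ test of the form $\tau=\inf\{n\ge1:X_1+\dots+X_n\ge c_{n,\alpha}\}$ has $\overline I\le I_r(\lambda_r)$.

(b) Some bet $b$ has $\underline I(E^b)>I_r(\lambda_r)$.

### 5.2 Large rewards

**Proposition 5.2.** In the setting of Theorem 4.1, suppose that $\chi^2:=P\{(L-1)^2\}<\infty$. As $s\to\infty$,
$$J(s)\sim\frac{\delta^*\chi^2}{8}\,s^2,\qquad\sup_{\text{bets }b}\overline I(E^b)=o(s^2).$$

For the Gaussian point null, the optimal exponent is therefore asymptotic to $(e^{\mu^2}-1)r^2/(4\mu^2)$, whereas $I_r(\lambda_r)<4r$. The quadratic rate needs the hedge, which can reject on deviations pointing away from $Q$. A principal who does not want such rejections should put those deviations in the null and use Section 4.2.

### 5.3 Composite nulls without local stability

Anonymous (2026) gives a convex null for which tempering lowers the exponent. The growth-optimal bet can still be improved there, by holding back a fixed fraction of wealth.

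**Proposition 5.3.** Suppose that (C) holds and that $\gamma^*$ is attained at $P_0^*$, which is equivalent to $Q$ and satisfies $d_{\rm KL}(P_0^*\|Q)<\infty$. Then $L^*=dQ/dP_0^*$ has exponent $r-1$, while the bet $(1-\varepsilon)L^*+\varepsilon$ has $\underline I>r-1$ for all sufficiently small $\varepsilon>0$.

## 6 Discussion

Under Assumption 4.4, formula (1) and its dual (4), the latter for convex nulls, describe abandonment much as the reverse information projection and the growth-optimal bet describe evidence growth. The best constant bets depend on the agent's alternative and reward. Mixing removes this dependence without reducing the exponent.

Our results are asymptotic and concern an agent who knows the alternative. We do not identify the best order-invariant test at a fixed level, or the exponent at a jump of $J$. The constant-factor bound covers only the one-bet regime, and we do not give an efficient implementation of $E^\star$.

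## A Appendix

We prove Theorem 4.3 directly after the preliminaries, because the other theorems use it.

### A.1 Preliminaries

Immediate quitting is feasible, so $\mathbb E_QT\le\rho$. Failure is therefore almost surely the event $\{\sigma<\tau\}$. We use two further properties of an optimal rule, both holding almost surely under $Q$.

- **(A1)** On $\{\sigma=n<\tau\}$, no continuation rule has positive conditional expected payoff.
- **(A2)** On $\{T>n\}$, we have $\rho\,\mathbb P_Q(A\mid\mathcal F_n)\ge\mathbb E_Q(T-n\mid\mathcal F_n)$.

If either failed, changing $\sigma$ on an event in $\mathcal F_n$ would increase the agent's payoff.

The Donsker–Varadhan formula reads
$$D(\nu\|P)=\sup_f\{\nu f-|\nu|\log Pe^f\},\tag{5}$$
where $f$ ranges over bounded measurable functions, or equivalently over bounded continuous ones. Thus $D(\cdot\|P)$ is convex and subadditive. It is lower semicontinuous under setwise convergence, that is, convergence of the integrals of all bounded measurable functions.

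**Lemma A.1.** Let $\mathcal G$ be a finite set of bounded functions, each with $Qf>0$. If $D(\nu_k\|Q)$ and $\min_{f\in\mathcal G}\nu_kf$ are bounded above, then $(\nu_k)$ has a setwise convergent subsequence.

*Proof.* For small $a>0$, we have $\log Qe^{-af}<0$ for all $f\in\mathcal G$. By (5), $-|\nu_k|\log Qe^{-af}\le D(\nu_k\|Q)+a\nu_kf$, so the masses are bounded. The densities $\phi_k=d\nu_k/dQ$ satisfy $Q(\phi_k\log\phi_k)=D(\nu_k\|Q)+|\nu_k|\log|\nu_k|$. They are therefore uniformly integrable, and the Dunford–Pettis theorem applies. □

**Lemma A.2.** Let $b,h$ be bets that are positive $Q$-almost surely, with $g=Q\log b\in(0,\infty)$. Suppose that $\kappa,\kappa'\ge0$ and $Q(b^{-\kappa}h^{-\kappa'})\le1$. Then $E=(E^b+E^h)/2$ satisfies
$$\underline I(E)\ge\kappa(sg-1)-\kappa'.$$
If also $Q\{(\log^+b)^2\}<\infty$, then $q(E)\le C\exp\{-\kappa(\rho g-U)+\kappa'U\}$ for a constant $C$. The choice $h=b$, $\kappa'=0$ covers a single bet.

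*Proof.* Fix $0<g_1<g$. By the elementary renewal theorem, the walk $S_n(\log b)$ reaches any level $x>0$ in expected time at most $(x+C_1)/g_1$. Under the second-moment condition we may take $g_1=g$, by Wald's identity and the bound $Q\{(\log^+b)^2\}/g$ on the mean overshoot (Lorden, 1970).

Suppose that the agent quits at $n<\tau$. Then $E^b_n$ and $E^h_n$ are below $2/\alpha$. Applying (A1) to the rule that never quits gives
$$\rho g_1\le U+\log2-\log E_n^b+C_1.$$
The nonnegative $Q$-supermartingale $(E_n^b)^{-\kappa}(E_n^h)^{-\kappa'}$ has therefore reached $\exp\{\kappa(\rho g_1-U)-\kappa'U-C_2\}$. Ville's inequality gives both claims, the first after letting $g_1\uparrow g$. □

The next lemma does not require order invariance.

**Lemma A.3.** Let $t>0$, $s_1>s$, $m=\lfloor tU\rfloor$, and $\mathbb P'=F^m\otimes Q^\infty$. If $\mathbb P'(\tau\le m+s_1U)\to0$, then $\overline I\le D(tF\|Q)$.

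*Proof.* We may assume that $d_{\rm KL}(F\|Q)<\infty$. Then (A2) at time $m$ also holds under $\mathbb P'$, since the conditional law of the future is unchanged. With $p'=\mathbb P'(A)$, integration gives
$$\rho p'\ge\mathbb E'(T-m)^+\ge s_1U\{p'-\mathbb P'(\tau\le m+s_1U)\}.$$
Since $\rho/U\to s<s_1$, it follows that $p'\to0$. Data processing, applied to the event $A^c$, now gives $m\,d_{\rm KL}(F\|Q)\ge(1-p')\log(1/q)-\log2$. □

### A.2 Proof of Theorem 4.3

Let $\mathcal R_n=\{E_n\ge1/\alpha\}$. This set is symmetric, and $P^n(\mathcal R_n)\le\alpha$ for every $P\in\mathcal P_0$.

For $M=\theta F+(1-\theta)Q$ and a symmetric set $B$, expanding the product measure gives
$$M^{m+k}(B)\ge w_\theta(m,k)\,(F^m\otimes Q^k)(B),\qquad w_\theta(m,k)=\binom{m+k}m\theta^m(1-\theta)^k.\tag{6}$$

**Lemma A.4.** Let $\nu=tF$ with $t>0$, let $s_1>0$, and suppose that $\sup_{0\le u\le s_1}K(\nu+uQ)<1$. There is $\delta>0$ such that
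$$(F^m\otimes Q^\infty)(\tau\le m+s_1U)\to0,$$
uniformly over $|m-tU|\le\delta U$ and over order-invariant e-processes.

*Proof.* Choose $\varepsilon>0$ so that the supremum is below $1-5\varepsilon$. Take a grid $\{0,\eta,2\eta,\ldots,s_1\}$ with $\eta<\varepsilon/2$ and $\eta\log(1+t/\eta)<\varepsilon$. For each grid point $u$, choose $P_u\in\mathcal P_0$ with $D(\nu+uQ\|P_u)<1-5\varepsilon$, and put
$$M_u=\frac{\nu+uQ}{t+u},\qquad f_u=\log\frac{dM_u}{dP_u}.$$
The function $f_u$ is $M_u$-integrable. For $u>0$, Jensen's inequality and $M_ue^{-f_u}\le1$ give $Qf_u\ge-\log(1+t/u)$.

To each $n\le m+s_1U$, assign $k=(n-m)^+$ and the smallest grid point $u\ge k/U$. If $k\ge1$, the mean of $S_n(f_u)/U$ is
$$D(\nu+uQ\|P_u)+(m/U-t)Ff_u-(u-k/U)Qf_u .$$
For small $\delta$, this is at most $1-3\varepsilon$. The same bound holds for $n\le m$, because $Ff_0\ge0$. Since the grid is finite, the strong law shows that, with probability tending to one uniformly in $m$,
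$$S_n(f_u)\le(1-2\varepsilon)U\quad\text{for all }n\le m+s_1U.\tag{7}$$

We next bound the weight in (6). For $k\ge1$ and $\theta=t/(t+u)$, the standard type bound gives $w_\theta(m,k)\ge(n+1)^{-1}\exp\{-U\Psi_u(m/U,k/U)\}$, where
$$\Psi_u(x,v)=x\log\frac{x}{\theta(x+v)}+v\log\frac v{(1-\theta)(x+v)}.$$
For $u-\eta\le v\le u$,
$$\Psi_u(t,v)=(t+v)\log\frac{t+u}{t+v}+v\log\frac vu\le u-v\le\eta .$$
By uniform continuity, decreasing $\delta$ ensures that $w_\theta(m,k)\ge(n+1)^{-1}e^{-\varepsilon U}$.

The symmetric set $B_n=\mathcal R_n\cap\{S_n(f_u)\le(1-2\varepsilon)U\}$ satisfies
$$M_u^n(B_n)\le e^{(1-2\varepsilon)U}P_u^n(\mathcal R_n)\le e^{-2\varepsilon U}.$$
Its probability under $F^m\otimes Q^\infty$ is thus at most $(n+1)e^{-\varepsilon U}$. This follows from (6) if $k\ge1$, and from $M_0=F$ if $k=0$. Summing over $n$ and using (7) proves the lemma. □

If each $f_u$ has finite exponential moments near zero under $M_u$, Chernoff's bound applies to (7). The convergence in Lemma A.4 is then exponentially fast in $U$.

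*Proof of Theorem 4.3.* Let $s<s_1<s_2$, and let $\nu'$ be feasible for $J(s_2)$. It is nonzero because $s_2\gamma^*>1$. By homogeneity, $\nu=(s_1/s_2)\nu'$ satisfies $K(\nu+uQ)\le s_1/s_2$ for $u\le s_1$. Lemmas A.4 and A.3 give $\overline I\le D(\nu\|Q)\le D(\nu'\|Q)$. Take the infimum over $\nu'$ and let $s_2\downarrow s$. □

### A.3 Proof of Theorem 4.1

*Proof.* The constraints in (1) reduce to $D(\nu\|P)\le1$ and $D(\nu+sQ\|P)\le1$.

**Step 1: existence of a minimizer.** Let $\phi(x)=x\log x-x+1$ and $\varepsilon=s/(t+s)$. Then
$$D(tP+sQ\|P)=s\,P\bigl\{\phi(1+\varepsilon(L-1))/\varepsilon\bigr\}.$$
The integrand is dominated by $\phi(L)$ and tends to zero as $t\to\infty$. Hence $\nu=tP$ is strictly feasible for large $t$, and its cost $t\delta^*$ is finite. So $J$ is finite, and it is continuous on $(0,\infty)$ by convexity.

By (5), some bounded $f$ has $Pe^f=1$ and $Qf>0$, and every feasible $\nu$ has $\nu f\le1$. Lemma A.1 and lower semicontinuity give a minimizer $\nu=tF$. No multiple of $Q$, including zero, is feasible. Hence $t>0$ and $J(s)>0$.

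**Step 2: first-order conditions.** Strict feasibility gives Lagrange multipliers $\kappa,\kappa'\ge0$ satisfying complementary slackness (Luenberger, 1969, Section 8.3). The measure $\nu$ minimizes
$$D(\nu\|Q)+\kappa D(\nu+sQ\|P)+\kappa'D(\nu\|P)$$
among measures for which all three divergences are finite.

Suppose that $\nu(B)=0<Q(B)$. Adding $\varepsilon Q|_B$ changes the first term by $Q(B)\varepsilon\log\varepsilon+O(\varepsilon)$. By subadditivity, it increases the others by at most $O(\varepsilon)$. This contradicts minimality, so $\nu$ is equivalent to $Q$.

Differentiating along $(1+\varepsilon\psi)\nu$, for bounded $\psi$, gives
$$\nu\bigl[\psi\{\log(h/L)+\kappa\log b+\kappa'\log h\}\bigr]=0 .$$
All three logarithms are $\nu$-integrable because the divergences are finite. Since $\psi$ is arbitrary, the first identity in (2) follows. Taking $\psi=1$ gives
$$J(s)+\kappa\{D(\nu+sQ\|P)-sQ\log b\}+\kappa'D(\nu\|P)=0 .$$
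Complementary slackness turns this into the second identity. Since $J(s)>0$, we have $\kappa>0$ and $Q\log b>0$.

**Step 3: attainment.** By (2), $Q(b^{-\kappa}h^{-\kappa'})=Q(h/L)=1$. Lemma A.2 and Theorem 4.3 give the claims about exponents. If $D(\nu\|P)<1$, slackness gives $\kappa'=0$, and the one-bet case of Lemma A.2 applies. □

### A.4 Proof of Theorem 4.2

*Proof.* As $s\downarrow1/\gamma^*$, we have $J(s)\to J(1/\gamma^*)=0$. By Lemma A.1, every sequence of corresponding minimizers has a setwise limit point. By lower semicontinuity, it equals $t_0Q$ with $(t_0+1/\gamma^*)\gamma^*\le1$, so $t_0=0$. Thus $t\to0$. Since $b\ge\theta h$ and $b\ge(1-\theta)L$,
$$1\ge(\nu+sQ)\log b\ge D(\nu\|P)+t\log\theta+s\gamma^*+s\log(1-\theta).$$
Hence $D(\nu\|P)\to0$, which proves the first claim.

Now assume the remaining hypotheses. Put
$$f=\log b,\quad S_n=S_n(f),\quad g=Qf,\quad g'=-Ff,\quad M=\theta F+(1-\theta)Q.$$
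Theorem 4.1 and complementary slackness give
$$dF=e^{-\kappa f}dQ,\qquad dM=e^fdP,\qquad sg-tg'=1,\qquad J(s)=\kappa tg'>0 .$$
We have $Me^{-f}=1$ and $Fe^{\kappa f}=1$, and (3) gives $b\le\max(1,L)$. So $f$ has exponential moments near zero under both $F$ and $Q$. The upper bound on $q(E^b)$ follows from Lemma A.2.

For the lower bound, fix $a>0$ and define
$$d=tg'U+a,\qquad\zeta=\inf\{n:S_n\le-d\}.$$
Under $\mathbb P'$, let the observations follow $F$ through time $\zeta$ and $Q$ afterwards. Put
$$O=-d-S_\zeta,\qquad Y=\sup_{n\ge0}(S_\zeta-S_{\zeta+n}),\qquad\Delta=(U-S_\tau)^+\mathbf 1\{\tau<\infty\}.$$
The gap $\Delta$ measures how far below the threshold of $E^b$ the competing test rejects.

A random walk with nonzero, possibly infinite, mean is transient. Its expected number of visits to a unit interval is therefore bounded uniformly in the interval and the starting point. Consequently,
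$$\mathbb P'(O>x)\le C\sum_{j\ge0}F(f<-j-x)\le C'e^{-x}.$$
Ville's inequality gives $\mathbb P'(Y>y)\le e^{-\kappa y}$.

We claim that there is $C_0$, independent of $a$, such that for all large $U$ and all order-invariant e-processes,
$$\mathbb E'\Delta\le C_0,\qquad\mathbb P'(\tau\le\zeta)\le1/8.\tag{8}$$
Let $\varepsilon>0$ be small. In Step 1, the constants $c,C$ do not depend on $a$, $\varepsilon$, $x$, $U$, or the e-process. How large $U$ must be may depend on $a$ and $\varepsilon$.

**Step 1: small gaps.** Fix an integer $1\le x\le\varepsilon^2U$, and put $z=\varepsilon\sqrt{xU}$. For large $U$, we have $\max(a,x)\le z\le\varepsilon^2U$. Choose $c_0>0$ so that $H=\{c_0\le|f|\le1/c_0\}$ has $F(H)>0$.

Construct $\mathbb P'$ from an i.i.d. $F$-sequence and an independent i.i.d. $Q$-sequence. Let $\Gamma_x$ be the event that all of the following hold:

- The centered partial sums of $f$ stay in $[-z,z]$ over the first $2tU$ terms of the $F$-sequence and the first $2sU$ terms of the $Q$-sequence.
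- $O\le x$, and $S_n\ge U$ for all $n\ge\zeta+2sU$.
- At least $F(H)tU/4$ of the first $tU/2$ terms of the $F$-sequence lie in $H$.

Chernoff's maximal inequality and the overshoot bound give $\mathbb P'(\Gamma_x^c)\le Ce^{-c\varepsilon^2x}$.

On $\Gamma_x\cap\{\tau>\zeta,\ x-1<\Delta\le x\}$, the pair $(m,k)=(\zeta,\tau-\zeta)$ satisfies
$$|m-tU|\le3z/g',\qquad|k-sU|\le3z/g .$$
For small $\varepsilon$, this implies $m\ge tU/2$. On the same event, $S_m\in\mathcal I:=[-d-x,-d]$, and the first $n=m+k$ observations lie in the symmetric set
$$B_n=\mathcal R_n\cap\{U-x\le S_n<U-x+1\}\cap\{S_n(\mathbf 1_H)\ge F(H)tU/4\}.$$
For these pairs, $|m-\theta n|\le Cz$. Stirling's formula therefore gives $w_\theta(m,k)\ge cU^{-1/2}e^{-C\varepsilon^2x}$.

Generate an $M$-sample with independent Bernoulli$(\theta)$ labels $\xi_i$, drawing $X_i$ from $F$ if $\xi_i=1$ and from $Q$ otherwise. By symmetry of $B_n$,
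$$\sum_{m=0}^nw_\theta(m,n-m)\,(F^m\otimes Q^{n-m})(B_n,\ S_m\in\mathcal I)=\Pr\Bigl(B_n,\ \sum_{i\le n}\xi_if(X_i)\in\mathcal I\Bigr).\tag{9}$$
Given the observations, the labels are independent. When $X_i\in H$, the conditional probability of $\xi_i=1$ is bounded away from zero and one.

The Kolmogorov–Rogozin inequality (Rogozin, 1961) states that, for independent $Z_i$ and $\ell>0$,
$$\sup_y\Pr\Bigl(\sum_iZ_i\in[y,y+\ell]\Bigr)\le C\Bigl[\sum_i\bigl\{1-\sup_y\Pr(Z_i\in[y,y+\ell])\bigr\}\Bigr]^{-1/2},$$
with an absolute constant. Apply it conditionally with $\ell=c_0/2$, and cover $\mathcal I$ by $Cx$ intervals of that length. This bounds (9) by $CxU^{-1/2}M^n(B_n)$.

Under $P$, the walk $S_n$ has negative mean, and $B_n\subseteq\{\tau\le n\}$. The bound on visits, applied after time $\tau$, gives
$$\sum_nM^n(B_n)\le e^{U-x+1}\sum_nP^n(B_n)\le Ce^{U-x}\alpha=Ce^{-x}.$$
Dividing by the lower bound on $w_\theta$ and summing over $n$, we obtain
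$$\mathbb P'(\tau>\zeta,\ x-1<\Delta\le x)\le Cxe^{-x+C\varepsilon^2x}+Ce^{-c\varepsilon^2x}.$$
Fix $\varepsilon$ with $C\varepsilon^2<1/2$. These gaps then contribute to $\mathbb E'\Delta$ at most a constant independent of $a$.

**Step 2: large gaps.** Let $\Omega=\{\tau\le\zeta\}\cup\{\Delta>\lfloor\varepsilon^2U\rfloor\}$ and $s_1=s-\varepsilon^2/(2g)>0$. The function $u\mapsto D(\nu+uQ\|P)$ is convex, is below one at zero, and equals one at $s$. Its supremum on $[0,s_1]$ is thus below one, and Lemma A.4 supplies a $\delta>0$.

The measures in that lemma satisfy $M_u\le CM$. Hence $f_u\le f+\log C$, while $M_ue^{-f_u}\le1$. The convergence in the lemma is therefore exponentially fast.

Outside an event of exponentially small probability, $|\zeta-tU|\le\delta U$ and $S_n\ge U-\lfloor\varepsilon^2U\rfloor$ for all $n>\zeta+s_1U$. In that case $\Omega$ implies $\tau\le\zeta+s_1U$. Summing Lemma A.4 over the possible values of $\zeta$ shows that $\mathbb P'(\Omega)$ is exponentially small in $U$. Since $\Delta\le U+d+O+Y$, the Cauchy–Schwarz inequality gives $\mathbb E'[\Delta;\Omega]\to0$. This proves (8).

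**Step 3: the agent's decision.** Let $A'=A\cap\{T>\zeta\}$. On $A'$,
$$S_T-S_\zeta\ge U-\Delta+d=\rho g+a-\Delta.$$
On the rest of $\{T>\zeta\}$, we have $S_T-S_\zeta\ge-Y$. By (A2) at time $\zeta$ and Wald's identity,
$$\rho g\,\mathbb P'(A')\ge\mathbb E'[S_T-S_\zeta;\ T>\zeta]\ge(\rho g+a)\mathbb P'(A')-C_0-1/\kappa .$$
Take $a=8(C_0+1/\kappa)$. Then $\mathbb P'(A')\le1/8$, and (8) gives $\mathbb P'(A^c)\ge3/4$. Choose a constant $x_0$ with $\mathbb P'(O>x_0)\le1/4$. Changing measure at $\zeta$ yields
$$q(E)\ge\mathbb E'[e^{\kappa S_\zeta};A^c]\ge\tfrac12e^{-\kappa(d+x_0)}=\tfrac12e^{-\kappa(a+x_0)}\alpha^{J(s)}.\qquad\square$$

### A.5 Proofs of Theorems 4.5 and 4.6

A *cover* is a finite set $\mathcal G$ of bounded measurable functions such that every $P\in\mathcal P_0$ has $Pe^f\le1$ for some $f\in\mathcal G$. Write $\mathcal G(\nu)=\min_{f\in\mathcal G}\nu f$. By (5), $\mathcal G(\nu)\le K(\nu)$. The process
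$$W_n^{\mathcal G}=\min_{f\in\mathcal G}e^{S_n(f)}$$
is an order-invariant e-process, since under each null it is bounded by a nonnegative supermartingale starting at one.

**Lemma A.5.** Under Assumption 4.4, there is a countable collection $\mathfrak G$ of covers, depending only on $\mathcal P_0$, with the following properties for every $Q$ with $K(Q)<\infty$ and every $s>0$.

(i) $\sup_{\mathcal G\in\mathfrak G}\mathcal G(Q)=K(Q)$.

(ii) If $\mathcal G(\nu+uQ)\le1$ for all $\mathcal G\in\mathfrak G$ and $u\in[0,s]$, then $D(\nu\|Q)\ge J(s-)$.

Under (C), the covers may be taken to be singletons.

*Proof.* **Case (W).** Fix a distribution $M$ and a rational $c<K(M)$. For each $P\in\mathcal P_0$, (5) gives a bounded continuous $f$ with $Pe^f<1$ and $Mf>c$. By compactness, finitely many of these functions form a cover $\mathcal G$ with $\mathcal G(M)>c$.

The weakly open sets $\{M:\mathcal G(M)>c\}$ thus cover $\{M:K(M)>c\}$. The space of distributions is second countable, so countably many suffice. Collecting them over $c$ gives $\sup_{\mathfrak G}\mathcal G=K$, which implies (i) and (ii).

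**Case (C).** Let $\Lambda$ be a dominating probability measure. Let $\mathcal B$ be the set of bounded $f$ for which $e^f$ is a bet, and put $K_0(\nu)=\sup_{f\in\mathcal B}\nu f\le K(\nu)$. For each integer $k$, choose a countable $L^1(\Lambda)$-dense subset of $\{f\in\mathcal B:|f|\le k\}$. The resulting singletons form $\mathfrak G$, and $\sup_{\mathfrak G}\mathcal G(\nu)=K_0(\nu)$ whenever $\nu\ll\Lambda$.

We first show that $K_0(M)=K(M)$ for every distribution $M$ with $K(M)<\infty$. This is a form of the known duality for reverse information projections, and we include a proof.

Let $b$ range over $\{1/k\le b\le k\}\subset L^\infty(\Lambda)$, which is convex and weak-* compact. The function $\Phi(b,P)=M\log b-Pb+1$ is concave and weak-* upper semicontinuous in $b$, being an infimum of its tangents. It is affine and total-variation continuous in $P$. Normalizing $b$ by $z=\sup_PPb$ and using $\log z\le z-1$ gives $\inf_P\Phi(b,P)\le K_0(M)$. By the minimax theorem (Sion, 1958),
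$$K_0(M)\ge\inf_P\sup_b\Phi(b,P).$$
Fix $P_1\in\mathcal P_0$ with $d_{\rm KL}(M\|P_1)<\infty$, and fix $\delta\in(0,1)$. Given $P$, let $b$ be the density of $M$ with respect to $(1-\delta)P+\delta P_1$, clipped to $[1/k,k]$. Then
$$\Phi(b,P)\ge K(M)-M\log^+\Bigl(\frac1{\delta k}\frac{dM}{dP_1}\Bigr)-\frac1k-\frac\delta{1-\delta}.$$
The right side does not depend on $P$. Letting $k\to\infty$ and then $\delta\to0$ proves the equality, and hence (i).

For (ii), assume that $D(\nu\|Q)<\infty$ and put $\nu_k=\nu\wedge kQ$. Then $D(\nu_k\|Q)\to D(\nu\|Q)$. The measure $\nu_k+uQ$ is bounded by a multiple of $Q$, so $K$ is finite there and equals $K_0$.

For $f\in\mathcal B$, the function $f_\delta=\log\{(1-\delta)e^f+\delta\}$ belongs to $\mathcal B$. It satisfies $f_\delta\ge\log\delta$ and $f\le f_\delta-\log(1-\delta)$. Hence, for all $u\le s$,
$$K(\nu_k+uQ)\le1+|\nu-\nu_k|\log(1/\delta)-(|\nu|+s)\log(1-\delta).$$
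There are therefore $z_k\ge1$ with $z_k\to1$ and $\sup_{u\le s}K(\nu_k+uQ)\le z_k$. The measure $\nu_k/z_k$ is feasible for $J(s/z_k)$, which proves (ii). □

**Lemma A.6.** Let $f_1,\ldots,f_k$ be bounded, let $d_1,\ldots,d_k$ be real, and let $c,\eta>0$. Suppose that no $\nu$ satisfies both $D(\nu\|Q)\le c+\eta$ and $\nu f_j\le d_j+\eta$ for all $j$. Then there are $\kappa_j\ge0$ with
$$Q\exp\Bigl(-\sum_j\kappa_jf_j\Bigr)\le1,\qquad\sum_j\kappa_jd_j\le-c .$$
Consequently, $\mathbb P_Q(\exists n:\ S_n(f_j)\le d_jU\text{ for all }j)\le e^{-cU}$.

*Proof.* Consider the set of $(y,z)\in\mathbb R^k\times\mathbb R$ such that, for some $\nu$, we have $y_j\ge\nu f_j-d_j$ for all $j$ and $z\ge D(\nu\|Q)-c$. This set is convex, closed upwards, and at positive distance from the origin. Separation gives nonnegative coefficients with $\sum_ja_jy_j+a_0z\ge1$ on it.

Since $z\ge-c$, we also have $\sum_ja_jy_j+(a_0+1/c)z\ge0$. Put $\kappa_j=a_j/(a_0+1/c)$ and $\varphi=\sum_j\kappa_jf_j$. Then
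$$D(\nu\|Q)+\nu\varphi\ge c+\sum_j\kappa_jd_j\quad\text{for all }\nu .$$
Taking $\nu=0$ gives the second inequality. For $\nu=te^{-\varphi}Q/Qe^{-\varphi}$, the left side equals $-t\log Qe^{-\varphi}$, so letting $t\to\infty$ gives the first. The last claim is Ville's inequality for $e^{-S_n(\varphi)}$. □

*Proof of Theorem 4.5.* Let $E^\star=\sum_{\mathcal G\in\mathfrak G}\omega_{\mathcal G}W^{\mathcal G}$, with positive weights summing to one. This process depends only on $\mathcal P_0$. By Theorem 4.3, it remains to show that $\underline I(E^\star)\ge c$ whenever $0<c<J(s-)$.

**Step 1: reduction to finitely many covers.** Enumerate all pairs $(\mathcal G_j,u_j)$ with $\mathcal G_j\in\mathfrak G$ and $u_j\in[0,s)$ rational. By Lemma A.5(i), we may arrange that $u_1=0$ and $\mathcal G_1(Q)>0$. We claim that, for some $k$ and $\eta=1/k$, no $\nu$ satisfies
$$D(\nu\|Q)\le c+\eta,\qquad\mathcal G_j(\nu+u_jQ)\le1+2\eta\quad(j\le k).\tag{10}$$
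Otherwise, choose a solution $\nu_k$ for each $k$. Lemma A.1 gives a setwise limit point $\nu$. It satisfies $D(\nu\|Q)\le c$ and $\mathcal G(\nu+uQ)\le1$ for all $\mathcal G\in\mathfrak G$ and rational $u\in[0,s)$. By continuity, the latter holds for all $u\in[0,s]$. This contradicts Lemma A.5(ii).

**Step 2: where the agent can quit.** Let $\widehat\nu_n=U^{-1}\sum_{i\le n}\delta_{X_i}$. Suppose that $n<\tau$ and $\mathcal G_j(\widehat\nu_n+u_jQ)>1+\eta$ for some $j\le k$. Consider the rule that buys at most $N=\lfloor u_jU\rfloor+1$ further observations.

By Chebyshev's inequality, with conditional probability $1-O(1/U)$, every $f\in\mathcal G_j$ satisfies $S_{n+N}(f)\ge(1+\eta/2)U$. This estimate is uniform in $n$ and in the history. On that event, for large $U$,
$$E^\star_{n+N}\ge\omega_{\mathcal G_j}e^{(1+\eta/2)U}\ge1/\alpha .$$
The rule therefore has payoff at least $(s-u_j-o(1))U>0$. By (A1), the agent does not quit at $n$.

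**Step 3: the failure probability.** For large $U$, failure thus requires an $n$ and a selection $f_j\in\mathcal G_j$, $j\le k$, such that
$$S_n(f_j)\le d_jU\quad(j\le k),\qquad d_j=1+\eta-u_jQf_j .$$
Since (10) has no solution, Lemma A.6 applies to every selection. Hence $q(E^\star)\le e^{-cU}\prod_{j\le k}\#\mathcal G_j$. □

*Proof of Theorem 4.6.* Lemma A.2 and Theorem 4.3 show that the supremum in (4) is at most $J(s)$. The supremum is also nonnegative, as we may take $\kappa=\kappa'=0$.

Conversely, fix $0<c<J(s)$. Under (C), the covers above are singletons $\{f_j\}$. Lemma A.6 gives $\kappa_j\ge0$ with
$$Q\exp\Bigl(-\sum_j\kappa_jf_j\Bigr)\le1,\qquad\sum_j\kappa_j(u_jQf_j-1)\ge c .$$
Split the indices according to whether $Qf_j>0$ or $Qf_j\le0$. Let $\kappa$ and $\kappa'$ be the total weights of the two groups; the second inequality forces $\kappa>0$. Let $\log b$ and $\log h$ be the corresponding weighted averages of the $f_j$, with $h=1$ if $\kappa'=0$.

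By Hölder's inequality, $b$ and $h$ are bets. They satisfy $Q(b^{-\kappa}h^{-\kappa'})\le1$ and $Q\log h\le0$. Replacing $u_j$ by $s$ in the first group and by zero in the second gives $\kappa(sQ\log b-1)-\kappa'\ge c$. Lemma A.2 completes the proof. □

### A.6 Proofs for Section 5

*Proof of Proposition 5.1.* Put $\lambda=\lambda_r$, $F=N(-(1-\lambda)\mu,1)$, and $t=(1-\lambda)s$. The equation defining $\lambda_r$ gives
$$-t(1-\lambda)\mu+s\mu=\sqrt{2(t+s)},\qquad D(tF\|Q)=r(1-\lambda)(2-\lambda)^2=I_r(\lambda).$$

(a) Validity requires $c_{n,\alpha}\ge z_\alpha\sqrt n$, where the upper normal quantile satisfies $z_\alpha\sim\sqrt{2U}$. Lower the mean of $F$ slightly, obtaining $F'$, and then choose $s_1>s$ close enough to $s$. Let $m=\lfloor tU\rfloor$. Under $F'^m\otimes Q^\infty$, the mean of $n^{-1/2}\sum_{i\le n}X_i$ at $n=m+\lfloor s_1U\rfloor$ is at most $(1-\varepsilon)\sqrt{2U}$, for some $\varepsilon\in(0,1)$ and all large $U$.

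The mean of the unnormalized sum is convex in $n$ and vanishes at zero, so the same bound holds at all earlier times. The Gaussian tail bound and a union bound verify the hypothesis of Lemma A.3. Letting $F'$ approach $F$ proves (a).

(b) Let $f(x)=\lambda\mu x-\lambda^2\mu^2/2$, $M=N(\lambda\mu,1)$, and $\kappa=2/\lambda-1$. Then $dM=e^fdP$ and $dF=e^{-\kappa f}dQ$. Also $I_r(\lambda)=\kappa(sQf-1)=-\kappa t\,Ff$.

For bounded Lipschitz $\psi$, put $f_\varepsilon=f+\varepsilon\psi-\log Pe^{f+\varepsilon\psi}$. For small $|\varepsilon|$, this function is increasing, so $e^{f_\varepsilon}$ is a bet for either null. The implicit function theorem gives a differentiable root $\kappa_\varepsilon$ of $Qe^{-\kappa_\varepsilon f_\varepsilon}=1$ with $\kappa_0=\kappa$. Its derivative at zero is $\kappa(F\psi-M\psi)/(-Ff)$. Therefore
$$\frac d{d\varepsilon}\Big|_{\varepsilon=0}\kappa_\varepsilon(sQf_\varepsilon-1)=\kappa\,\{tF+sQ-(t+s)M\}\psi .$$
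The mixture $(tF+sQ)/(t+s)$ has variance greater than one, so it differs from $M$. Some $\psi$ thus makes the derivative positive, and Lemma A.2 proves (b). □

*Proof of Proposition 5.2.* **Upper bounds.** Let $\ell_k=(L\wedge k)-P(L\wedge k)$, which converges to $L-1$ in $L^2(P)$. For $\beta>0$ and $a\in\{1/2,1\}$, put $\nu=(\beta s^2-as\ell_k)P$. This is a positive measure for large $s$. The function $(1+x)\log(1+x)-x$ lies in $[0,x^2]$ and is asymptotic to $x^2/2$ at zero. Dominated convergence therefore gives, as $s\to\infty$,
$$\frac{D(\nu\|Q)}{s^2}\to\beta\delta^*,\qquad D(\nu\|P)\to\frac{a^2P(\ell_k^2)}{2\beta},\qquad D(\nu+sQ\|P)\to\frac{P\{(L-1-a\ell_k)^2\}}{2\beta}.$$
For $a=1/2$, any $\beta>\chi^2/8$, and large $k$, both constraints eventually hold. Hence $\limsup J(s)/s^2\le\delta^*\chi^2/8$.

For $a=1$ and any $\beta>0$, the last limit is below one when $k$ is large. Thus
$$J_1(s):=\inf\{D(\nu\|Q):D(\nu+sQ\|P)<1\}=o(s^2).$$
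It suffices to show that $\overline I(E^b)\le J_1(2s)$ for every bet $b$. If $Q\log b\le0$, the strong law and Lemma A.3 with $F=Q$ give exponent zero. Otherwise, take $\nu$ with $D(\nu+2sQ\|P)<1$. By (5) and truncation, $\log^+b$ is $(\nu+2sQ)$-integrable and $(\nu+2sQ)\log b<1$. Since $Q\log b>0$, it follows that $\sup_{u\le2s}(\nu+uQ)\log b<1$. The strong law verifies the hypothesis of Lemma A.3 with $s_1=2s$, so $\overline I(E^b)\le D(\nu\|Q)$.

**Lower bound.** Let $\nu=tF$ be a minimizer. Take a bounded $\psi$ with $P\psi=0$, $P(\psi^2)=1$, and $Q\psi>0$. Apply (5) to $\nu+sQ$ with $y\psi/s$, and to $\nu$ with $-y\psi/s$. Adding the two inequalities gives
$$yQ\psi\le2+(1+o(1))\frac{(2t+s)y^2}{2s^2}.$$
The choice $y=4/Q\psi$ yields $\liminf t/s^2\ge(Q\psi)^2/8$. The supremum of $(Q\psi)^2$ over such $\psi$ is $\chi^2$.

Finally, $d_{\rm KL}(F\|P)\le1/t\to0$, so $F\to P$ in total variation. Lower semicontinuity gives $\liminf d_{\rm KL}(F\|Q)\ge\delta^*$. Since $J(s)=t\,d_{\rm KL}(F\|Q)$, the result follows. □

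*Proof of Proposition 5.3.* The ratio $L^*$ is a bet (Anonymous, 2026, Proposition 4.4). Put $Z=1/L^*$, so that $QZ=1$, and let $\delta^*=d_{\rm KL}(P_0^*\|Q)$. Lemma A.2 with $\kappa=1$ gives $\underline I(E^{L^*})\ge r-1$. For any $t$ with $t\delta^*>r-1$, the strong law verifies Lemma A.3 with $F=P_0^*$ and $s_1$ close to $s$. So the exponent is exactly $r-1$.

Let $b=(1-\varepsilon)L^*+\varepsilon=L^*\{1+\varepsilon(Z-1)\}$. Dominated convergence gives $Q\log b=\gamma^*+o(\varepsilon)$. By Fatou's lemma,
$$\liminf_{\varepsilon\downarrow0}\frac{1-Q(b^{-1})}\varepsilon=\liminf_{\varepsilon\downarrow0}Q\Bigl\{\frac{Z(Z-1)}{1+\varepsilon(Z-1)}\Bigr\}\ge\operatorname{Var}_Q(Z)>0 .$$
On $\{b<1\}$, we have $b\ge\max(\varepsilon,L^*)$. Hence, for $a>0$,
$$Q(b^{-1-a\varepsilon})-Q(b^{-1})\le a\varepsilon\,\varepsilon^{-a\varepsilon}\,Q(Z\log^+Z).$$
The last expectation is finite because $\delta^*<\infty$. For a small fixed $a$, it follows that $Q(b^{-1-a\varepsilon})\le1$ for all small $\varepsilon$. Lemma A.2 now gives $\underline I(E^b)\ge(1+a\varepsilon)\{r-1+o(\varepsilon)\}>r-1$. □

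### A.7 An example without order invariance

Under (C), Lemma A.5(i) gives a bounded $f$ such that $e^f$ is a bet and $sQf>1$. Consider the e-process
$$E_n=\sum_{k\ge0}\frac{\exp\{S_n(f)-S_{k\wedge n}(f)\}}{(k+1)(k+2)} .$$
From any time $n\le U^2$, the term $k=n$ reaches $1/\alpha$ in expected time at most $\{U+O(\log U)\}/Qf$. This is less than $\rho$ for large $U$, so by (A1) the agent does not quit by time $U^2$. By Hoeffding's inequality, the term $k=0$ has reached $1/\alpha$ by then, except with probability at most $e^{-cU^2}$ for some $c>0$. The exponent is therefore infinite.
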